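# FedMiA: A Near-Optimal Multilevel Algorithm for Federated Learning with Almost Commuting Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local computation is known to save communication in federated learning when the clients' Hessians are close to one another. Clients may, however, weight the same directions very differently, so that their Hessians are far apart and yet almost commute. We determine how many rounds such problems need. For least squares with $m$ clients, condition number $\kappa$, strong convexity $\mu$ and commutators of norm at most $\gamma$, the answer is

$$\min\{\sqrt\kappa,\ \sqrt m+m^{3/8}(\gamma/\mu^2)^{1/4}\}$$

up to logarithmic factors. The upper bound comes from a new algorithm (FedMiA) that arranges ADMM and gradient updates in a multigrid hierarchy. The lower bound holds for all span methods, with unlimited local computation. When $\gamma$ and $\kappa$ are not too small, the two bounds match up to constants, including their dependence on the accuracy.

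## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients [2]. Communication is usually its main cost, so FL algorithms ask clients to do substantial work between rounds. A basic theoretical question is which kinds of heterogeneous data allow this work to pay off. Two local Hessians can differ in their eigenvalues or in their eigenvectors. The standard theory treats the two differences alike. We show that their costs are very different.

### A. Related work

*Similarity-based learning.* Accelerated gradient descent (GD) needs $O(\sqrt\kappa\log(1/\epsilon))$ communication rounds (CR). If the local Hessians differ by at most $\delta$ in norm, local computation replaces $\kappa$ by $1+\delta/\mu$ [4]–[6]. Arjevani and Shamir [3] proved this optimal under a structural assumption on the algorithm, and recent work refines the same model [7], [8]. These results give no saving once two clients disagree strongly about a single large eigenvalue. Several authors have asked for heterogeneity models that better explain the value of local work [9], [10].

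*Splitting-based learning.* FedSplit [11] and ProxSkip [12] attain the $\sqrt\kappa$ rate without similarity. FedGiA [1] freezes the gradient for several steps, replaces each loss by a quadratic model with a local matrix, and lets each client take either a GD step or a step of the alternating direction method of multipliers (ADMM).

Faster splitting methods exist for commuting matrices. For two of them, the alternating direction implicit (ADI) iteration needs $O(\log\kappa\log(1/\epsilon))$ steps [13], [14]. For $m$ of them, exponential sums [17] give $O(m)$ rounds with polylogarithmically many vectors per message. The reliance of ADI theory on exact commutativity has been recognized since 1959 [15], and extensions such as [16] treat particular difference operators. Perturbation does not remove the difficulty. Two almost commuting Hermitian matrices are near a commuting pair [18], but the clients do not know that pair, and the corresponding statement for three matrices is false [19].

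This leaves the following problem: *how many rounds are needed when the Hessians almost commute but are not similar?* To our knowledge, the dependence on the commutator was unknown for two clients, and the dependence on $m$ was unknown even for exactly commuting Hessians. The precise formulation below is ours.

### B. Our contributions

We solve this problem for span methods, up to logarithmic factors in general and up to constants in a wide regime. Let $\gamma$ bound the commutators, and let $\eta$ allow an additional perturbation of the Hessians (Definition II.1). The governing quantity is

$$\kappa_*:=\min\Big\{\kappa,\ m+\frac{m\eta}{\mu}+\frac{m^{3/4}\sqrt\gamma}{\mu}\Big\}.\tag{1}$$

**Table I. CR for quadratic losses, with $\ell_\epsilon:=\log(1/\epsilon)$.**

| Result | Condition on the Hessians | CR |
|---|---|---|
| Accelerated GD, [11], [12] | no relation | $O(\sqrt\kappa\,\ell_\epsilon)$ |
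| [5], [6] | differ by at most $\delta$ | $O(\sqrt{1+\delta/\mu}\,\ell_\epsilon)$ |
| ADI [14] | commute, $m=2$ | $O(\ell_\epsilon\log\kappa)$ |
| Exponential sums [17] | commute | $O(m)$, longer messages |
| FedMiA | $(\gamma,\eta)$-commuting | $O\big((\sqrt{\kappa_*}+\sqrt m\log\frac{\kappa}{\kappa_*})\ell_\epsilon\big)$ |
| Our lower bound | $(\gamma,\eta)$-commuting | $\Omega(\sqrt{\kappa_*})$, and $\Omega(\sqrt{\kappa_*}\,\ell_\epsilon)$ if $\kappa_*\ge72m$ |

I) FedMiA builds on the key idea of FedGiA: once the gradient is frozen, ADMM and GD updates on local quadratic models can be mixed. We view these updates as one family indexed by the penalty, and use its members as the levels of a multigrid method. Each client sends one vector per round, and no common eigenbasis is computed or assumed to exist.

II) We prove lower bounds showing that each term of (1) is necessary. The construction replaces every node of the chain in [3] by a gadget that takes $\Omega(\sqrt m)$ rounds to cross.

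III) Suppose the clients' population covariances share principal directions but have arbitrary eigenvalues. With $N$ samples per client and the standard amount of regularization, the factor $(mN)^{1/4}$ in the CR improves to $\sqrt m\log(mN)$, which is only logarithmic in $N$.

Several tools are borrowed. The level operators are Hessians of averaged Moreau envelopes [24] and are handled as parallel sums [25]. The recursion follows multigrid theory [20], [21], with polynomial stabilization [22] and the smoother studied in [23]. The gadget modifies Špalek's dual polynomial for the OR function [26].

### C. Organization and notation

Section II sets up the problem and Section III presents FedMiA. Sections IV and V give the upper and lower bounds, and Section VI concludes. All proofs are in the appendices.

We write $[m]:=\{1,\dots,m\}$, $\operatorname{avg}_i:=\frac1m\sum_{i=1}^m$ and $[A,B]:=AB-BA$. Norms are Euclidean or spectral, and $\|x\|_A^2:=\langle x,Ax\rangle$. The quantity $\operatorname{rms}_i(v_i):=(\operatorname{avg}_i\|v_i\|^2)^{1/2}$ is a norm on $m$-tuples of vectors. The symbol $\preceq$ denotes the semidefinite order. Constants in $O$, $\Omega$ and $\Theta$ are universal.

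## II. GD and ADMM-based FL

There are $m\ge2$ clients, and client $i$ holds a differentiable loss $f_i:\mathbb R^n\to\mathbb R$. The goal is to minimize $f:=\operatorname{avg}_if_i$, whose infimum $f^*$ is finite. As in [1], client $i$ also holds a symmetric matrix $H_i$ that bounds the curvature of $f_i$. Let $H:=\operatorname{avg}_iH_i$.

**Example II.1 (Quadratic loss).** Here $f_i(x)=\frac12\langle x,H_ix\rangle-\langle b_i,x\rangle$.

**Example II.2 (Regularized linear prediction).** Client $i$ has samples $(a_{ij},y_{ij})$, $j\in[N]$, and

$$f_i(x)=\frac1N\sum_{j}\mathrm{loss}(\langle a_{ij},x\rangle,y_{ij})+\frac\mu2\|x\|^2,\qquad H_i=\frac1N\sum_ja_{ij}a_{ij}^\top+\mu I.$$

The second derivative of the loss in its first argument lies in $[\xi,1]$ for some $\xi>0$. Ridge regression has $\xi=1$.

**Definition II.1.** The matrices $H_i$ are *$(\gamma,\eta)$-commuting* if $H_i=K_i+E_i$ with $K_i\succeq0$ and, for $K:=\operatorname{avg}_iK_i$ and all $v$,

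$$\operatorname{rms}_i([K_i,K]v)\le\gamma\|v\|,\qquad\operatorname{rms}_i(E_iv)\le\sqrt m\,\eta\|v\|,\qquad\|\operatorname{avg}_iE_i\|\le\eta.$$

Positive semidefinite matrices with $\|[H_i,H_j]\|\le\gamma$ for all $i,j$ are $(\gamma,0)$-commuting. Matrices within distance $\eta$ of a commuting positive semidefinite family are $(0,\eta)$-commuting. Our lower bounds use only these two special cases. The clients need not know the decomposition.

### A. ADMM

Fix a shift $\lambda>0$ and a penalty $\sigma>0$, and put $G_i:=H_i+\lambda I$. Given a broadcast vector $v$, client $i$ forms the augmented Lagrangian

$$\tfrac12\langle x_i,G_ix_i\rangle+\langle x_i-v,\pi_i\rangle+\tfrac\sigma2\|x_i-v\|^2.$$

One local ADMM step from $\pi_i=0$ gives

$$x_i=v-(G_i+\sigma I)^{-1}G_iv,\qquad\pi_i=\sigma(x_i-v).\tag{2}$$

After the multipliers are uploaded, the server knows $-\operatorname{avg}_i\pi_i=A(\sigma,\lambda)v$, where

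$$A(\sigma,\lambda):=\operatorname{avg}_i\big(G_i^{-1}+\sigma^{-1}I\big)^{-1}.\tag{3}$$

Thus a product with $A(\sigma,\lambda)$ costs one round, and $0\prec A(\sigma,\lambda)\preceq\sigma I$. As $\sigma\to\infty$, (2) becomes the GD update $x_i=v$, $\pi_i=-G_iv$.

### B. Span methods

**Definition II.2.** For Example II.1, let $W_0:=\{0\}$ and

$$W_{t+1}:=\operatorname{span}\{\psi(H_i)v:\ i\in[m],\ v\in W_t\cup\{b_i\},\ \psi:\mathbb R\to\mathbb R\}.$$

An algorithm started at $0$ is a *span method* if its output after $R$ rounds lies in $W_R$.

This is the model of [3] for quadratics, with scalar matrices in place of its arbitrary diagonal ones and with the output formed at the server. The coefficients may depend on the whole instance, and any number of vectors may be sent. The class contains conjugate gradients, ADMM and FedMiA, as well as the full-gradient versions of the methods in [2], [4], [5], [11], [12].

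## III. Algorithmic Design

Suppose that $H\succeq\mu I$ and $H_i\preceq rI$, and let $\kappa:=r/\mu$. Set

$$\nu:=\mu+\eta+\gamma^{1/2}m^{-1/4},$$

so that $\kappa_*=\min\{\kappa,m\nu/\mu\}$. We construct an approximate inverse $M$ of $H$ from two polynomial operations.

The first is Chebyshev acceleration. For $\chi>1$ and an integer $d\ge1$, let $T_d$ be the Chebyshev polynomial of the first kind and $y(t):=(\chi+1-2\chi t)/(\chi-1)$. Define a polynomial $q$ of degree $d-1$ and a matrix $\mathcal C$ by

$$t\,q(t):=\frac{T_d(y(0))-T_d(y(t))}{T_d(y(0))+1},\qquad\mathcal C(A,S,\chi,d):=q(SA)S.\tag{4}$$

The second is smoothing. With $\ell:=\lceil13\sqrt m\rceil$, let $p$ be the polynomial of degree $\ell$ given by

$$p(\sin^2\alpha):=\frac{\sin((2\ell+1)\alpha)}{(2\ell+1)\sin\alpha},\qquad p(0)=1.\tag{5}$$

If $m\nu>r$, set $M:=\mathcal C(H,I/r,2\kappa,\lceil\sqrt{2\kappa}\rceil)$, which uses GD updates only. Otherwise let $J:=\lceil\log_8(\nu/\mu)\rceil$ and, for $j\ge0$,

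$$\sigma_j:=32m\nu\,16^j,\quad\lambda_j:=\nu\,8^{-\min\{j,J\}},\quad\theta_j:=1+2^{-j},\quad A_j:=A(\sigma_j,\lambda_j).$$

Let $L$ be the least integer with $L\ge J$ and $\sigma_L\ge r$. Start from $S_0:=I/\sigma_0$ and $\chi_0:=32m+1$. For $0\le j\le L$, define

$$M_j:=\mathcal C(A_j,S_j,\chi_j,d_j),\qquad\beta_j:=\max\Big\{2,\ 1+\frac{\chi_j-1}{d_j^2}\Big\},\tag{6}$$

where $d_j:=\lceil\sqrt{\chi_j}\rceil$ for $j\in\{0,J\}$, $d_j:=2$ for $0<j<J$, and $d_j:=1$ for $j>J$. For $j\ge1$, with $F_j:=p(A_j/\sigma_j)$, define

$$S_j:=\frac{F_jM_{j-1}F_j}{\theta_{j-1}}+\frac12(I-F_j^2)A_j^{-1},\qquad\chi_j:=\theta_{j-1}\beta_{j-1}\frac{\lambda_{j-1}}{\lambda_j}.\tag{7}$$

Since $p(0)=1$, the second summand of $S_j$ is a polynomial in $A_j$ of degree $2\ell-1$. Finally, set $M:=M_L/3$.

> **Algorithm 1: FL via multilevel inexact ADMM (FedMiA)**
>
> Given $x^0$ and the bounds $\mu,r,\gamma,\eta$, repeat for $k=0,1,2,\dots$
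>
> 1. *Gradient upload.* The server broadcasts $x^k$ and obtains $g^k=\operatorname{avg}_i\nabla f_i(x^k)$.
> 2. *Multilevel correction.* With $g^k$ frozen, the server evaluates $Mg^k$ recursively from (4)–(7). Each product with some $A_j$ is one round of (2), and each product with $H$ is one round of GD updates.
> 3. *Global update.* The server sets $x^{k+1}=x^k-Mg^k$.

### A. Communication efficiency

Let $k_0$ be the number of rounds in one iteration. In each round the server broadcasts one vector and receives one from every client. It uses only their average. No matrix is transmitted.

### B. Local computation

The gradient of $f_i$ is evaluated once per $k_0$ rounds. The other rounds involve only $H_i$, with at most $L+1$ different shifts, so factorizations can be reused.

### C. Mixed updates

FedGiA mixes ADMM and GD across clients, whereas FedMiA mixes them across scales. A small penalty gives a well-conditioned operator that describes the flat directions of $H$. A large penalty gives nearly a GD update, which describes the steep directions. Formula (7) passes information between the two.

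## IV. Convergence Analysis

We use the following assumptions.

**Assumption IV.1.** For all $i$, $x$ and $z$, we have $f_i(z)\le f_i(x)+\langle\nabla f_i(x),z-x\rangle+\frac12\|z-x\|_{H_i}^2$.

**Assumption IV.2.** The matrices $H_i$ are $(\gamma,\eta)$-commuting, $0\preceq H_i\preceq rI$, and $H\succeq\mu I$ with $\mu>0$.

**Assumption IV.3.** For some $\xi\in(0,1]$ and all $x$, we have $2\xi(f(x)-f^*)\le\|\nabla f(x)\|_{H^{-1}}^2$.

The last condition is a Polyak–Łojasiewicz inequality in the metric of $H$ and does not require convexity. Assumptions IV.1 and IV.3 hold in Example II.1 with $\xi=1$. They also hold in Example II.2, where $\xi H_i\preceq\nabla^2f_i\preceq H_i$.

### A. Global convergence

The first result is the only place in the upper bound where commutators enter.

**Lemma IV.1.** Under Assumption IV.2, for $\sigma>0$ and $0<\lambda\le\nu$,

$$(H+\lambda I)^{-1}\preceq A(\sigma,\lambda)^{-1}\preceq\Big(1+\frac{32m\nu^2}{\sigma\lambda}\Big)(H+\lambda I)^{-1}+\frac{2m}\sigma I.\tag{8}$$

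This estimate does not involve $r$. It plays the role of the approximation property in multigrid theory.

**Theorem IV.1.** Let Assumption IV.2 hold.

i) We have $\frac1{60}H^{-1}\preceq M\preceq H^{-1}$ and $k_0=O(\sqrt{\kappa_*}+\sqrt m\log(\kappa/\kappa_*))$.

ii) If Assumption IV.1 also holds, then

$$f(x^{k+1})\le f(x^k)-\tfrac1{120}\|\nabla f(x^k)\|_{H^{-1}}^2,\tag{9}$$

and consequently $\nabla f(x^k)\to0$.

### B. Convergence rate

**Theorem IV.2.** Under Assumptions IV.1–IV.3,

$$f(x^k)-f^*\le(1-\xi/60)^k(f(x^0)-f^*).$$

Hence, for $\epsilon\le1/2$, FedMiA reduces the initial gap by the factor $\epsilon$ with

$$\mathrm{CR}=O\Big(\frac1\xi\Big(\sqrt{\kappa_*}+\sqrt m\log\frac\kappa{\kappa_*}\Big)\log\frac1\epsilon\Big)\tag{10}$$

and $O(\xi^{-1}\log(1/\epsilon))$ gradient evaluations per client.

We next apply this to the common principal components model [29].

**Corollary IV.1.** In Example II.2, let the vectors $a_{ij}$ be independent, with $\|a_{ij}\|^2\le\rho$ and $\mathbb E\,a_{ij}a_{ij}^\top=\Sigma_i$. Suppose that the $\Sigma_i$ commute and $\mu=\rho/\sqrt{mN}$. Run FedMiA with $r=\rho+\mu$, $\gamma=0$ and $\eta=15\mu$. With probability at least $0.99$,

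$$\mathrm{CR}=O\big(\xi^{-1}\sqrt m\,\log(mN)\log(1/\epsilon)\big).$$

**Remark IV.1.** The sample Hessians here need not commute, and the $\Sigma_i$ may differ by an amount of order $\rho$. In that case the earlier bounds in Table I give only $O((mN)^{1/4}\log(1/\epsilon))$ for ridge regression.

## V. Lower Bounds

An *instance* is a problem from Example II.1, in any finite dimension, that satisfies Assumption IV.2 and has $f(0)>f^*$. Write

$$\mathrm{Err}(x):=\frac{f(x)-f^*}{f(0)-f^*}.$$

**Theorem V.1.** There are universal constants $c,C>0$ such that the following hold for all $m\ge2$, $0<\mu\le r$, $\gamma,\eta\ge0$ and integers $R\ge0$.

i) If $4R^2<\min\{m,\lfloor(\kappa-1)/24\rfloor\}$, some instance with commuting Hessians has $\mathrm{Err}\ge1/576$ on $W_R$.

ii) If $\kappa_*\ge72m$, some instance has $\mathrm{Err}\ge c\exp(-CR/\sqrt{\kappa_*})$ on $W_R$.

iii) If $9m\le\kappa\le2^m$ and $R\le c\sqrt{m\log(\kappa/m)}$, some instance with commuting Hessians has $\mathrm{Err}\ge1/4$ on $W_R$.

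Let $R^*(\epsilon)$ be the fewest rounds in which a span method can guarantee $\mathrm{Err}\le\epsilon$ on all instances with the given parameters.

**Corollary V.1.** For all $\epsilon$ below a universal constant,

$$\Omega(\sqrt{\kappa_*})\le R^*(\epsilon)\le O\big((\sqrt{\kappa_*}+\sqrt m\log(\kappa/\kappa_*))\log(1/\epsilon)\big).$$

If $\kappa_*\ge m(72+\log^2\kappa)$, then

$$R^*(\epsilon)=\Theta\big(\sqrt{\kappa_*}\log(1/\epsilon)\big).$$

**Remark V.1.** Part iii) of Theorem V.1 shows that the logarithm of $\kappa$ in (10) cannot be removed altogether. We do not determine the exact logarithmic factors when $\kappa_*<m(72+\log^2\kappa)$. The lower bounds concern span methods, and their instances have dimension exponential in $m$. The upper bound holds in every dimension, in exact arithmetic.

## VI. Conclusion

For quadratic losses, arbitrary disagreement about eigenvalues costs at most $\sqrt m$ rounds, up to logarithms. Any further cost comes from the failure of the Hessians to commute, and it grows as $m^{3/8}(\gamma/\mu^2)^{1/4}$ until it reaches $\sqrt\kappa$. Mixing ADMM and GD updates over a range of penalties attains this rate. Our constants are not optimized, and we report no experiments. Lower bounds for arbitrary protocols on this class, and the behavior of the classical ADI iteration on it, remain open.

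## References

[1] S. Zhou and G. Y. Li, "FedGiA: An efficient hybrid algorithm for federated learning," arXiv:2205.01438, 2022.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[4] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[5] Y. Zhang and L. Xiao, "DiSCO: Distributed optimization for self-concordant empirical loss," *ICML*, 2015.

[6] D. Kovalev et al., "Optimal gradient sliding and its application to distributed optimization under similarity," *NeurIPS*, 2022.

[7] Z. Tovmasyan et al., "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[8] R. Wang, "Hessian-similar optimization with capped participation: Lower bounds and virtual masters," arXiv:2610.33835, 2026.

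[9] J. Wang et al., "On the unreasonable effectiveness of federated averaging with heterogeneous data," arXiv:2206.04723, 2022.

[10] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," *COLT*, 2024.

[11] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

[12] K. Mishchenko et al., "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *ICML*, 2022.

[13] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. SIAM*, 1955.

[14] E. Wachspress, *The ADI Model Problem*. Springer, 2013.

[15] G. Birkhoff and R. S. Varga, "Implicit alternating direction methods," *Trans. Amer. Math. Soc.*, 1959.

[16] O. B. Widlund, "On the rate of convergence of an alternating direction implicit method in a noncommutative case," *Math. Comp.*, 1966.

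[17] L. Grasedyck, "Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure," *Computing*, 2004.

[18] I. Kachkovskiy and Y. Safarov, "Distance to normal elements in C\*-algebras of real rank zero," *J. Amer. Math. Soc.*, 2016.

[19] K. R. Davidson, "Almost commuting Hermitian matrices," *Math. Scand.*, 1985.

[20] D. Braess and W. Hackbusch, "A new convergence proof for the multigrid method including the V-cycle," *SIAM J. Numer. Anal.*, 1983.

[21] J. H. Bramble, J. E. Pasciak, and J. Xu, "The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms," *Math. Comp.*, 1991.

[22] O. Axelsson and P. S. Vassilevski, "Algebraic multilevel preconditioning methods I," *Numer. Math.*, 1989.

[23] J. Lottes, "Optimal polynomial smoothers for multigrid V-cycles," *Numer. Linear Algebra Appl.*, 2023.

[24] C. T. Dinh, N. H. Tran, and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," *NeurIPS*, 2020.

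[25] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, 1969.

[26] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[27] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *FOCS*, 1999.

[28] R. de Wolf, "A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions," *Quantum Inf. Comput.*, 2008.

[29] B. N. Flury, "Common principal components in k groups," *J. Amer. Statist. Assoc.*, 1984.

[30] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

## Appendix A. Some Basics

For $A\succ0$, we have $\langle b,A^{-1}b\rangle=\max_v(2\langle b,v\rangle-\|v\|_A^2)$. In particular, inversion reverses the order $\preceq$. We also note that

$$\prod_{j\ge0}\theta_j\le2\cdot\tfrac32\cdot\tfrac54\cdot e^{1/4}<5.\tag{11}$$

Two published results are used, both only in Theorem V.1 iii).

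**Fact A.1 ([27], [28]).** If $2^{-m}\le\varepsilon\le1/3$, every real polynomial within $\varepsilon$ of the OR function at all points of $\{0,1\}^m$ has degree $\Omega(\sqrt{m\log(1/\varepsilon)})$.

**Fact A.2 ([30]).** Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $Y$ compact. If $\Phi(x,y)$ is continuous, convex in $x$ and concave in $y$, then $\inf_x\max_y\Phi=\max_y\inf_x\Phi$.

## Appendix B. Proofs of All Theorems

### A. Key lemmas

**Lemma B.1.** Let $A\succ0$ and $A^{-1}/\chi\preceq S\preceq A^{-1}$. Then

$$\frac{A^{-1}}{1+(\chi-1)/d^2}\preceq\mathcal C(A,S,\chi,d)\preceq A^{-1}.$$

A product with $\mathcal C$ takes $d$ products with $S$ and $d-1$ products with $A$.

*Proof.* The matrix $X:=A^{1/2}SA^{1/2}$ has spectrum in $[1/\chi,1]$, and $A^{1/2}\mathcal CA^{1/2}=Xq(X)$. On this interval $|y(t)|\le1$. With $T:=T_d(y(0))$, (4) therefore gives

$$\frac{T-1}{T+1}\le tq(t)\le1.$$

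The polynomial $T_d$ is convex on $[1,\infty)$, with $T_d(1)=1$ and $T_d'(1)=d^2$. Hence $T\ge1+2d^2/(\chi-1)$, so $(T+1)/(T-1)\le1+(\chi-1)/d^2$. Horner's rule gives the count of products. ∎

**Lemma B.2.** For $t\in[0,1]$, we have $p(t)^2(1+64mt)\le1$.

*Proof.* We may assume that $t=\sin^2\alpha$ with $\alpha\in(0,\pi/2]$ and $p(t)\ne0$. Let $z:=2\ell+1$. Take the logarithm of the absolute value in the identity $\sin z\alpha=2^{z-1}\prod_{j=0}^{z-1}\sin(\alpha+j\pi/z)$ and differentiate twice. This gives $z^2\csc^2(z\alpha)=\sum_{j=0}^{z-1}\csc^2(\alpha+j\pi/z)$, and thus

$$p(t)^{-2}=1+t\sum_{j=1}^{z-1}\csc^2(\alpha+j\pi/z).$$

One of the angles in the last sum is within $\pi/z$ of $\pi$. The sum is therefore at least $z^2/\pi^2\ge64m$. ∎

In the next lemma, subsets $U\subseteq[a]$ are identified with points of $\{0,1\}^a$.

**Lemma B.3.** For every integer $a\ge1$, there are an integer $D\ge\sqrt a/2$ and a real function $\phi(U)$, depending only on $|U|$, such that

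$$\sum_U|\phi(U)|=1,\qquad\phi(\emptyset)\ge\frac1{12},\qquad\sum_U|U|\,|\phi(U)|\le7,$$

and $\sum_U\phi(U)\psi(U)=0$ for every polynomial $\psi$ of degree less than $D$.

*Proof.* For $a=1$, take $D=1$, $\phi(\emptyset)=1/2$ and $\phi(\{1\})=-1/2$. For $a\ge2$, let

$$z:=\lfloor\sqrt a/2\rfloor,\qquad D:=z+2,\qquad\mathcal N:=\{0,1,2\}\cup\{4j^2:1\le j\le z\}.$$

For $k\in\mathcal N$, put

$$\omega_k:=\frac{\prod_{t\in\mathcal N\setminus\{0\}}t}{\prod_{t\in\mathcal N\setminus\{k\}}(t-k)},$$

and put $\omega_k:=0$ otherwise. Up to a common factor, these are the weights of a divided difference on $D+1$ nodes. They therefore annihilate univariate polynomials of degree less than $D$.

Clearly $\omega_0=1$. The inequality $\prod(1-x_j)\ge1-\sum x_j$ for $x_j\in[0,1]$ gives

$$|\omega_1|=\frac2{\prod_{j\le z}(1-\frac1{4j^2})}\le4,\qquad|\omega_2|=\frac1{\prod_{j\le z}(1-\frac1{2j^2})}\le6.$$

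For $k=4j^2$, use $j^2\prod_{l\in[z]\setminus\{j\}}|l^2-j^2|=(z-j)!(z+j)!/2$ to obtain

$$|\omega_k|=\frac2{(k-1)(k-2)}\cdot\frac{2(z!)^2}{(z-j)!(z+j)!}\le\frac2{3j^4}.$$

Thus $\Gamma:=\sum_k|\omega_k|\in[1,12]$ and $\sum_kk|\omega_k|\le2\Gamma+\frac83\sum_jj^{-2}\le7\Gamma$.

Set $\phi(U):=\omega_{|U|}/\big(\Gamma\binom a{|U|}\big)$. The three stated properties follow. Finally, the average of a monomial in $l$ distinct variables over the sets of size $k$ is $\binom kl/\binom al$. This is a polynomial in $k$ of degree $l$, which proves the orthogonality. ∎

### B. Proof of Lemma IV.1

Let $\tilde K_i:=K_i+\nu I$, $\tilde K:=K+\nu I\succeq\nu I$, and

$$Z_i:=2\int_0^\infty e^{-t\tilde K}\tilde K_ie^{-t\tilde K}\,dt.$$

Then $Z_i\succeq0$ and $\operatorname{avg}_iZ_i=I$. Hence $Z_i\preceq mI$, so $Z_i^2\preceq mZ_i$ and $\operatorname{avg}_iZ_i^2\preceq mI$. Integrating the derivative of the integrand gives $\tilde KZ_i+Z_i\tilde K=2\tilde K_i$. Therefore

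$$\tilde K_i=Z_i\tilde K+\tfrac12[\tilde K,Z_i]=Z_i\tilde K+\int_0^\infty e^{-t\tilde K}[K,K_i]e^{-t\tilde K}\,dt.$$

Since $\|e^{-t\tilde K}\|\le e^{-t\nu}$, the triangle inequality yields

$$\operatorname{rms}_i(\tilde K_iv)\le\sqrt m\,\|\tilde Kv\|+\frac\gamma{2\nu}\|v\|.$$

Put $G:=H+\lambda I$. We have $G_i=\tilde K_i+E_i-(\nu-\lambda)I$ and $\|\tilde Kv\|\le\|Gv\|+(\eta+\nu)\|v\|$. It follows that

$$\operatorname{rms}_i(G_iv)\le\sqrt m\,\|Gv\|+\Big(2\sqrt m\,\eta+2\sqrt m\,\nu+\frac\gamma{2\nu}\Big)\|v\|.$$

The definition of $\nu$ gives $\gamma/\nu\le\sqrt m\cdot\gamma^{1/2}m^{-1/4}$, so the bracket is at most $4\sqrt m\,\nu$. Squaring,

$$\operatorname{avg}_i\|G_iv\|^2\le2m\|Gv\|^2+32m\nu^2\|v\|^2.\tag{12}$$

Now let $B_i:=(G_i^{-1}+\sigma^{-1}I)^{-1}$ and $A:=\operatorname{avg}_iB_i$. Since $B_i\preceq G_i$, the left inequality of (8) holds.

For the right inequality, fix $b$ and set $z_i:=G_iG^{-1}b$, so that $\operatorname{avg}_iz_i=b$. For every $v$,

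$$2\langle b,v\rangle-\|v\|_A^2=\operatorname{avg}_i\big(2\langle z_i,v\rangle-\|v\|_{B_i}^2\big)\le\operatorname{avg}_i\|z_i\|_{B_i^{-1}}^2=\|b\|_{G^{-1}}^2+\frac1\sigma\operatorname{avg}_i\|z_i\|^2.$$

By (12) and $G^{-2}\preceq G^{-1}/\lambda$,

$$\operatorname{avg}_i\|z_i\|^2\le2m\|b\|^2+\frac{32m\nu^2}\lambda\|b\|_{G^{-1}}^2.$$

Maximizing over $v$ completes the proof. ∎

### C. Proof of Theorem IV.1

i) If $m\nu>r$, then $\kappa_*=\kappa$. Lemma B.1 gives $H^{-1}/2\preceq M\preceq H^{-1}$ and $k_0=O(\sqrt\kappa)$. Assume from now on that $m\nu\le r$.

*The invariant.* We show by induction that

$$A_j^{-1}/\chi_j\preceq S_j\preceq A_j^{-1},\qquad A_j^{-1}/\beta_j\preceq M_j\preceq A_j^{-1}.\tag{13}$$

By Lemma B.1, the first pair of inequalities implies the second. For $j=0$, the first pair follows from $\frac{\sigma_0}{32m+1}I\preceq A_0\preceq\sigma_0I$.

Let $j\ge1$. We have $32m\nu^2/(\sigma_{j-1}\lambda_{j-1})\le2^{-(j-1)}$, $\lambda_j\le\lambda_{j-1}$ and $\sigma_j=16\sigma_{j-1}$. Applying (8) at levels $j-1$ and $j$ gives

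$$M_{j-1}\preceq A_{j-1}^{-1}\preceq\theta_{j-1}\Big(A_j^{-1}+\frac{32m}{\sigma_j}I\Big).$$

The matrix $F_j$ is symmetric and commutes with $A_j$. Hence (7) and Lemma B.2 imply

$$S_j\preceq\frac12\Big(I+F_j^2\Big(I+\frac{64m}{\sigma_j}A_j\Big)\Big)A_j^{-1}\preceq A_j^{-1}.$$

For the other direction, every $t\ge0$ satisfies

$$\frac1{t+\lambda_j}+\frac1{\sigma_j}\le\frac{\lambda_{j-1}}{\lambda_j}\Big(\frac1{t+\lambda_{j-1}}+\frac1{\sigma_{j-1}}\Big).$$

Applied to each $H_i$ in (3), this shows that $A_j\succeq(\lambda_j/\lambda_{j-1})A_{j-1}$. The induction hypothesis then gives $M_{j-1}/\theta_{j-1}\succeq A_j^{-1}/\chi_j$. Since $\chi_j\ge2$ and $F_j^2\preceq I$,

$$S_j\succeq\Big(\frac{F_j^2}{\chi_j}+\frac{I-F_j^2}2\Big)A_j^{-1}\succeq\frac{A_j^{-1}}{\chi_j}.$$

This proves (13).

*Estimating $\beta_j$.* The choice of $d_j$ gives $\beta_0=\beta_J=2$. For $0<j<J$, we have $\chi_j=8\theta_{j-1}\beta_{j-1}$ and $d_j=2$, so

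$$\beta_j+1\le2\theta_{j-1}(\beta_{j-1}+1).$$

If $J\ge1$, this and (11) give $\chi_J\le8\cdot3\cdot2^{J-1}\cdot5=60\cdot2^J$. For $j>J$, we have $\beta_j=\theta_{j-1}\beta_{j-1}$. Thus $\beta_L\le10$.

At the top level, $\lambda_L\le\mu$ and $H_i+\lambda_LI\preceq2\sigma_LI$. Hence $H/3\preceq A_L\preceq2H$ by (3). Together with (13), this yields $H^{-1}/20\preceq M_L\preceq3H^{-1}$, which is the claimed bound on $M$.

*Estimating $k_0$.* Let $R_j$ be the number of rounds in a product with $M_j$. Then $R_0=d_0-1\le\ell$. For $j\ge1$, a product with $S_j$ takes at most $R_{j-1}+4\ell-1$ rounds, so

$$R_j\le d_j(R_{j-1}+4\ell).$$

By induction, $R_j+8\ell\le9\ell\,2^j$ for $j<J$. If $J\ge1$, then $d_J=O(2^{J/2})$. In all cases,

$$R_J=O(\ell\,8^{J/2})=O\big(\sqrt{m\nu/\mu}\big)=O(\sqrt{\kappa_*}).$$

Finally, $R_L\le R_J+4\ell(L-J)$ and $L-J\le\log_{16}(r/(m\nu))=\log_{16}(\kappa/\kappa_*)$. Since $k_0=R_L+1$, part i) follows.

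ii) From $0\prec M\preceq H^{-1}$ we get $MHM\preceq M$. Averaging Assumption IV.1 over the clients gives

$$f(x^{k+1})\le f(x^k)-\|g^k\|_M^2+\tfrac12\|g^k\|_{MHM}^2\le f(x^k)-\tfrac12\|g^k\|_M^2.$$

Part i) now gives (9). Summing (9) over $k$ and using $f^*>-\infty$ shows that $g^k\to0$. ∎

### D. Proof of Theorem IV.2

Insert Assumption IV.3 into (9) to obtain the contraction factor $1-\xi/60$. Thus $\lceil60\xi^{-1}\log(1/\epsilon)\rceil$ iterations suffice. Each uses $k_0$ rounds and one gradient per client. ∎

### E. Proof of Corollary IV.1

Take $K_i=\Sigma_i+\mu I$ and $E_i=H_i-K_i$. By independence, the Frobenius norms satisfy

$$\mathbb E\|E_i\|_F^2\le\rho^2/N,\qquad\mathbb E\|\operatorname{avg}_iE_i\|_F^2\le\rho^2/(mN).$$

Hence $\|\operatorname{avg}_iE_i\|_F^2+\frac1m\operatorname{avg}_i\|E_i\|_F^2$ has mean at most $2\mu^2$. By Markov's inequality, it is at most $200\mu^2$ with probability at least $0.99$. On this event, the $H_i$ are $(0,15\mu)$-commuting. Apply (10) with $\kappa_*\le16m$ and $\kappa=1+\sqrt{mN}$. ∎

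### F. Proof of Theorem V.1

In each instance below, all clients have the same linear term $b$. With $x^*=H^{-1}b$,

$$\mathrm{Err}(x)=\|x-x^*\|_H^2/\langle b,x^*\rangle.$$

Each $H_i$ is $\mu I$ plus a multiple of an orthogonal projector. Every function of $H_i$ is therefore a linear combination of $I$ and that projector.

*The gadget.* For a given $a$, take $\phi$ and $D$ from Lemma B.3. A *cell* is a Euclidean space with coordinates indexed by the sets $U\subseteq[a]$. For $i\in[a]$, let $P_i$ project onto the coordinates with $i\in U$. These projectors commute. Define unit vectors by

$$u(U):=\sqrt{|\phi(U)|},\qquad w(U):=\operatorname{sign}(\phi(U))\sqrt{|\phi(U)|}.$$

Write $\psi(P)$ for $\psi(P_1,\dots,P_a)$. Lemma B.3 and symmetry give

$$\langle w,\psi(P)u\rangle=0\ \text{ if }\deg\psi<D,\qquad\|P_iu\|^2=\|P_iw\|^2\le7/a.\tag{14}$$

In particular, $u\perp w$. For $\tau\ge12\mu$, put

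$$\Lambda:=\mu I+\tau\sum_iP_i,\qquad g:=\langle u,\Lambda^{-1}u\rangle=\langle w,\Lambda^{-1}w\rangle,\qquad h:=\langle w,\Lambda^{-1}u\rangle.$$

The negative part of $\phi$ has mass $1/2$ and is supported on nonempty sets. Hence

$$\frac1{24\mu}\le\frac1{12\mu}-\frac1{2\tau}\le h\le g\le\frac1\mu,\qquad g-h\le\frac1\tau.\tag{15}$$

**i)** Let $a:=\min\{m,\lfloor(\kappa-1)/24\rfloor\}$, so that $a\ge1$ and $R<D$. Use one cell, with $b=u$. For each $i\in[a]$, give $\lfloor m/a\rfloor$ clients the Hessian $\mu I+(r-\mu)P_i$. Give any remaining clients $\mu I$. Then $H=\Lambda$ with

$$\tau=(r-\mu)\frac{\lfloor m/a\rfloor}m\ge\frac{r-\mu}{2a}\ge12\mu.$$

Every $x\in W_R$ equals $\psi(P)u$ with $\deg\psi\le R$. Thus $\langle w,x\rangle=0$, whereas $\langle w,x^*\rangle=h$. By (15), $\mathrm{Err}(x)\ge\mu h^2/g\ge1/576$.

**ii)** *The instance.* Let

$$a:=\lfloor m/2\rfloor,\qquad s:=\min\big\{r-\mu,\ \max\{m\eta,\ m^{3/4}\sqrt\gamma/4\}\big\},\qquad\tau:=s/m.$$

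Since $\kappa_*\ge72m$, we have $s/\mu\ge\min\{\kappa-1,(\kappa_*-m)/5\}\ge\kappa_*/6$. In particular, $\tau\ge12\mu$.

Take the orthogonal sum of $n_c$ cells, where $n_c$ will be chosen large. Let $u_j,w_j$ be the copies of $u,w$ in cell $j$, and let each $P_i$ act on all cells. The vectors

$$e_j:=(w_j-u_{j+1})/\sqrt2,\qquad1\le j<n_c,$$

are orthonormal. Let $Q$ be the projector onto their span. Set $b:=u_1$ and

$$H_i:=\mu I+sP_i\quad(i\le a),\qquad H_i:=\mu I+\tau Q\quad(i>a).$$

*Verifying Assumption IV.2.* Clearly $\mu I\preceq H_i\preceq rI$. If $s\le m\eta$, deleting $\tau Q$ leaves a commuting family within distance $\tau\le\eta$.

Otherwise $s\le m^{3/4}\sqrt\gamma/4$. The range of $Q$ lies in the sum of the planes $\operatorname{span}\{u_j,w_j\}$, and $P_i$ preserves each cell. Hence (14) gives $\|P_iQ\|^2\le14/a\le42/m$. Every commutator $[H_i,H_l]$ therefore has norm at most

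$$2s\tau\sqrt{42/m}\le13s^2m^{-3/2}\le\gamma.$$

*Progress per round.* For $t=(j-1)D+l$ with $0\le l<D$, define

$$V_t:=(\text{cells }1,\dots,j-1)\oplus\{\psi(P)u_j:\deg\psi\le l\}.$$

These spaces increase with $t$, with $b\in V_0$ and $P_iV_t\subseteq V_{t+1}$. By (14), $V_t$ is orthogonal to $e_k$ for $k\ge j$, and it contains $e_k$ for $k<j$. Hence $QV_t\subseteq V_t$. By induction, $W_R\subseteq V_R$. Every $x\in W_R$ thus vanishes on all cells after cell $j_0:=\lfloor R/D\rfloor+1$.

*The minimizer.* We have $H=\Lambda+\zeta Q$, where $\Lambda$ acts on each cell and $\zeta:=(m-a)\tau/m\ge\tau/2$. Let $x_j^*$ be the part of $x^*$ in cell $j$. Put $t_0:=1$, $t_{n_c}:=0$, and

$$t_j:=\tfrac\zeta2\big(\langle w,x_j^*\rangle-\langle u,x_{j+1}^*\rangle\big),\qquad0<j<n_c.$$

The equation $Hx^*=b$ reads

$$x_j^*=\Lambda^{-1}(t_{j-1}u-t_jw).\tag{16}$$

Substituting (16) into the definition of $t_j$ gives

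$$t_{j-1}+t_{j+1}=2t_j\cosh\vartheta,\qquad\cosh\vartheta:=\frac{g+1/\zeta}h,\quad\vartheta>0.$$

Hence $t_j=\sinh((n_c-j)\vartheta)/\sinh(n_c\vartheta)$, which tends to $e^{-j\vartheta}$ as $n_c\to\infty$. By (15),

$$\vartheta^2/2\le\cosh\vartheta-1\le72\mu/\tau\le6.\tag{17}$$

*The error.* By (16), $x_j^*(\emptyset)=\sqrt{\phi(\emptyset)}\,(t_{j-1}-t_j)/\mu$ and $\langle b,x^*\rangle=g-ht_1$. Since $H\succeq\mu I$, every $x\in W_R$ satisfies

$$\mathrm{Err}(x)\ge\frac{\sum_{j>j_0}(t_{j-1}-t_j)^2}{12\mu(g-ht_1)}.$$

Let $n_c\to\infty$. By Fatou's lemma, the numerator has lower limit at least $e^{-2j_0\vartheta}\tanh(\vartheta/2)$. The denominator tends to

$$12\mu(g-he^{-\vartheta})\le12\mu h\sinh\vartheta\le12\sinh\vartheta.$$

By (17), $\tanh(\vartheta/2)/\sinh\vartheta=1/(1+\cosh\vartheta)\ge1/8$. For a sufficiently large finite $n_c$, we conclude that

$$\mathrm{Err}(x)\ge\frac{e^{-2j_0\vartheta}}{100}\ge\frac{e^{-2\vartheta}}{100}\,e^{-2R\vartheta/D}.$$

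Finally, (17) gives $\vartheta\le\sqrt{12}$ and $\vartheta\le12\sqrt{m\mu/s}$. Since $D\ge\sqrt{m/12}$ and $s\ge\mu\kappa_*/6$, we have $\vartheta/D=O(1/\sqrt{\kappa_*})$. This proves ii).

**iii)** Use one cell with $a=m$ and $H_i=\mu I+(r-\mu)P_i$. Then $H$ is diagonal, with entries $H(\emptyset)=\mu$ and $H(U)\ge r/m$ for $U\ne\emptyset$. For a probability vector $\varpi$ on the subsets of $[m]$, set $b(U):=\sqrt{\varpi(U)H(U)}$. Every $x\in W_R$ equals $\psi(P)b$ with $\deg\psi\le R$, and

$$\mathrm{Err}(x)=\sum_U\varpi(U)\big(1-H(U)\psi(U)\big)^2.$$

Suppose that for every $\varpi$ some $\psi$ makes this less than $1/4$. By Fact A.2, a single $\psi$ of degree at most $R$ satisfies $|1-H(U)\psi(U)|\le1/2$ for all $U$. Then $\psi(\emptyset)\ge1/(2\mu)$, and $|\psi(U)|\le3m/(2r)$ for $U\ne\emptyset$.

Thus $1-\psi/\psi(\emptyset)$ approximates OR within $3m/\kappa\in[2^{-m},1/3]$. Fact A.1 and $\kappa\ge9m$ force $R=\Omega(\sqrt{m\log(\kappa/m)})$. This is a contradiction when $c$ is small enough. ∎

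### G. Proof of Corollary V.1

The upper bound is Theorem IV.2 with $\xi=1$ and $x^0=0$.

If $\kappa_*\ge72m$ and $\epsilon\le c^2$, Theorem V.1 ii) gives

$$R^*(\epsilon)\ge\frac{\sqrt{\kappa_*}}C\log\frac c\epsilon\ge\frac{\sqrt{\kappa_*}}{2C}\log\frac1\epsilon.$$

If $\kappa_*<72m$, then $\kappa_*\le72\min\{m,\kappa\}$. For $\epsilon<1/576$, part i) and the trivial bound $R^*(\epsilon)\ge1$ give $R^*(\epsilon)=\Omega(\sqrt{\kappa_*})$.

Finally, $\kappa_*\ge m(72+\log^2\kappa)$ implies both $\kappa_*\ge72m$ and $\sqrt m\log(\kappa/\kappa_*)\le\sqrt{\kappa_*}$. In that regime the upper and lower bounds agree up to a constant. ∎
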